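# A Short Proof of the Convergence Speed of Clipped SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the explicit rate obtained by Robin (2026) for clipped SGD on $(L_0,L_1)$-smooth functions. Clipping divides a vector by a scalar, and it is enough to control the fluctuations of that scalar. One elementary lemma, with a single split on whether the gradient norm exceeds the threshold $c$, replaces the seven lemmas of the original argument. The resulting bound is also stronger. It stays finite at the endpoint $\eta(L_0+cL_1)=1$, and its floor for small steps is $\frac43\min(\sigma^2/c,\sigma)$ instead of $6\min(\sigma^2/c,3\sigma)$.

---

Our setting is that of Koloskova et al. (2023) and Robin (2026). The objective has a curvature that may grow with its gradient, a condition due to J. Zhang et al. (2020) and used here in the first-order form of B. Zhang et al. (2020, Remark 2.3). All norms are Euclidean.

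> **Definition 1.** Given $L_0,L_1\ge0$, a differentiable $f:\mathbb R^d\to\mathbb R$ is called $(L_0,L_1)$-smooth when
> $$\|\nabla f(y)-\nabla f(x)\|\le\big(L_0+L_1\|\nabla f(x)\|\big)\|y-x\|\qquad\text{whenever } L_1\|y-x\|\le1 .$$

We write the clipping map as a quotient, because the proof works on its denominator.

> **Definition 2.** Clipping at threshold $c>0$ is the map $\mathrm P_c(v)=\dfrac{c\,v}{\max(\|v\|,c)}$.

> **Definition 3.** Clip-SGD with threshold $c>0$, step $\eta>0$ and noise level $\sigma\ge0$ is the recursion
> $$x_{t+1}=x_t-\eta\,\mathrm P_c\big(\nabla f_{\xi_t}(x_t)\big).$$
> Each sample $\xi_t$ is drawn independently of $x_0,\dots,x_t$. At every point $x$, the estimate $\nabla f_\xi(x)$ has mean $\nabla f(x)$ and satisfies $\mathbb E_\xi\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.

Throughout, we write $r_t=\|\nabla f(x_t)\|$ and $s_t=\min(r_t,c)$, and we use the constants
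$$\theta=\eta(L_0+cL_1),\qquad \gamma=\frac{4}{3-2\theta},\qquad \rho=\min\Big(\sigma,\frac{\sigma^2}{c}\Big),\qquad \nu=\min(\sigma,c).$$

For $\theta\le1/9$, Koloskova et al. (2023) bounded $\min_{t<T}\mathbb E[r_t]$ down to a floor of order $\rho$, and they showed that this order is unavoidable. Robin (2026) reached $\theta<1$, the average of $\mathbb E[r_t]$, and explicit constants. His proof, the only one of that statement known to us, estimates the norm of the clipping bias in three different ways. It then combines these estimates through nested cases around an auxiliary threshold $4\rho$.

We keep his plan of a descent inequality followed by telescoping, but use a different inequality. In ours, the bias simply shifts the gradient norm by $\gamma\rho$, and this shift becomes the floor.

> **Theorem 1 (One-step descent).** Run Clip-SGD on an $(L_0,L_1)$-smooth function $f$, with $\theta\le1$. Every step satisfies
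> $$\mathbb E[f(x_{t+1})\mid x_t]-f(x_t)\le-\frac{\eta}{\gamma}\,s_t\,(r_t-\gamma\rho)+\frac{\eta\theta}{2}\,\nu^2 .$$

Write $g=\mathrm P_c(\nabla f_{\xi_t}(x_t))$, $m_t=\max(r_t,c)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid x_t]$. We need two facts about $g$. Both are given by Lemma A.1, applied conditionally on $x_t$.

- **(a) Alignment:** $\ \nabla f(x_t)\cdot\mathbb E_t[g]\ge s_t\big(\tfrac34r_t-\rho\big)$.
- **(b) Second moment:** $\ \frac{m_t}{c}\,\mathbb E_t\|g\|^2\le s_tr_t+\nu^2$.

*Proof.* Since $L_1\|\eta g\|\le\eta cL_1\le\theta\le1$, Definition 1 applies between $x_t$ and every point of the segment $[x_t,x_{t+1}]$. Integrating the gradient along this segment gives
$$f(x_{t+1})-f(x_t)\le-\eta\,\nabla f(x_t)\cdot g+\frac{\eta^2}{2}(L_0+L_1r_t)\|g\|^2 .$$
From $m_t\ge c$ and $m_t\ge r_t$ we get $\eta(L_0+L_1r_t)\le\theta\,m_t/c$. Hence, by (a) and (b),
$$\mathbb E_t[f(x_{t+1})]-f(x_t)\le-\eta s_t\Big(\frac34r_t-\rho\Big)+\frac{\eta\theta}{2}\big(s_tr_t+\nu^2\big).$$
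This is the claim, because $\frac34-\frac\theta2=\frac1\gamma$. ∎

To turn the descent into a rate, we follow two averages, those of $r_t$ and of $s_t$. Inequality (2) below is the main theorem of Robin (2026, Theorem 2), with the same hypotheses and constants. The proof yields the stronger inequality (1) on the way.

> **Theorem 2 (Convergence rate).** Run Clip-SGD on an $(L_0,L_1)$-smooth function $f$ that is bounded below, and suppose that $\Delta=\mathbb E[f(x_0)]-\inf f$ is finite. If $\theta\le1$, then for every $T\ge1$,
> $$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\sqrt{\frac{\gamma\Delta}{\eta T}}+\frac{\gamma\Delta}{\eta Tc}+\gamma\sqrt\theta\,\nu+\gamma\rho. \tag{1}$$
> In particular, if $\theta<1$ and $\zeta=1/(1-\theta)$, then
> $$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|\le\sqrt{\frac{2\zeta\Delta}{\eta T}}+\frac{2\zeta\Delta}{\eta Tc}+2\zeta\sqrt\theta\,\sigma+6\zeta\min\Big(\frac{\sigma^2}{c},3\sigma\Big). \tag{2}$$

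*Proof.* Since $f$ is bounded below and $s_t\le c$, Theorem 1 shows by induction that $f(x_t)$ and $s_tr_t$ are integrable, and hence so is $r_t$. Set $a=\gamma\rho$. Taking expectations in Theorem 1 and telescoping,
$$\frac1T\sum_{t<T}\mathbb E\big[s_t(r_t-a)\big]\le R:=\frac{\gamma\Delta}{\eta T}+\frac{\gamma\theta}{2}\nu^2 .$$

Let $G=\frac1T\sum_{t<T}\mathbb E[r_t]$ and $S=\frac1T\sum_{t<T}\mathbb E[s_t]$, so that $0\le S\le\min(G,c)$. As $s_t$ equals $r_t$ or $c$, we have $s_tr_t=s_t^2+c(r_t-s_t)$. Jensen's inequality on the term $s_t^2$ therefore gives
$$S(S-a)+c(G-S)\le R. \tag{3}$$
Since $G\ge S$, this implies $S(S-a)\le R$, which forces $S-a\le\sqrt R$. Rearranging (3), and using $0\le c-S\le c$,
$$c(G-a)\le R+(c-S)(S-a)\le R+c\sqrt R .$$
By subadditivity of the square root, it follows that
$$G\le\sqrt R+\frac Rc+a\le\sqrt{\frac{\gamma\Delta}{\eta T}}+\frac{\gamma\Delta}{\eta Tc}+\Big(\sqrt{\frac{\gamma\theta}{2}}+\frac{\gamma\theta}{2}\Big)\nu+\gamma\rho,$$
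where we also used $\nu^2/c\le\nu$. By $(u+v)^2\le2u^2+2v^2$, the square of the coefficient of $\nu$ is at most $\gamma^2\theta\big(\frac1\gamma+\frac\theta2\big)=\frac34\gamma^2\theta$. This proves (1).

For $\theta<1$ we have $\gamma\le\frac{4}{3-3\theta}=\frac43\zeta$, so (1) implies (2) term by term. ∎

**Remark.** The descent condition of Robin (2026, Theorem 1) follows as well. Indeed,
$$-\frac1\gamma s_t(r_t-\gamma\rho)=-\frac{1-\theta}{2}s_tr_t+s_t\Big(\rho-\frac{r_t}4\Big),$$
and the last term is at most $s_t(\rho-s_t/4)\le\min(\rho^2,c\rho)$. His statement has the larger constant $\kappa=\min(2\rho^2,8c\rho)$ in this place.

**Conclusion.** The explicit rate of Clip-SGD follows from one lemma on a clipped random vector. The proof does not need the variational description of the projection, its firm non-expansiveness, a covariance estimate, or an auxiliary threshold. Because $\gamma\le4$, the bound no longer diverges as $\theta\to1$. Because $\gamma\le\frac43\zeta$, it also confirms the conjecture, made in a footnote of Robin (2026), that the factors $2$ and the constants of the floor in (2) can be lowered. We do not claim that the constants in (1) are optimal.

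## A. Appendix: Proof of the clipping lemma

Let $X$ be a random vector in $\mathbb R^d$ with mean $\mu$ and $\mathbb E\|X-\mu\|^2\le\sigma^2$. Put $g=\mathrm P_c(X)$, $r=\|\mu\|$, $s=\min(r,c)$ and $m=\max(r,c)$. Recall that $\rho=\min(\sigma,\sigma^2/c)$ and $\nu=\min(\sigma,c)$.

**Lemma A.1.** We have
$$\text{(a)}\quad \mu\cdot\mathbb E[g]\ge s\Big(\frac34r-\rho\Big),\qquad\qquad\text{(b)}\quad\frac mc\,\mathbb E\|g\|^2\le sr+\nu^2 .$$

The idea for (a) is to replace the random denominator of $g$ by the constant $m$. Exchanging denominators in this way is the classical step behind the norm inequalities of Massera and Schäffer (1958) and Dunkl and Williams (1964). Random and deterministic clipping factors are also compared by X. Zhang et al. (2022). Related alignment bounds exist for normalized gradients (Cutkosky and Mehta, 2020; Jin et al., 2021, Lemma C.5) and for clipped gradients (Mukherjee and Liu, 2026, Proposition 2).

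Part (b) comes from the proof of Robin (2026, Theorem 1). His Lemma A.6 also uses the scalar inequality $(u-\tau)_+\le u^2/(4\tau)$, with $u=\|X-\mu\|$ and $\tau=c-r$. We take $u=\|X\|$ and $\tau=c$, which avoids the singularity at $r=c$.

*Proof.* Let $M=\max(\|X\|,c)$ and $\delta=\mathbb E|M-m|$. Definition 2 says that $Mg=cX$, that is,
$$m\,g=c\,X-(M-m)\,g .$$
Take the inner product with $\mu$, and then the expectation. Since $|\mu\cdot g|\le cr$ and $cr/m=s$,
$$\mu\cdot\mathbb E[g]\ge\frac{cr^2-cr\,\delta}{m}=s\,(r-\delta).$$
The map $v\mapsto\max(\|v\|,c)$ is $1$-Lipschitz, so $\delta\le\mathbb E\|X-\mu\|\le\sigma$. If we also show $\delta\le r/4+\sigma^2/c$, then $\delta\le r/4+\rho$ and (a) follows. We check this bound together with (b).

- **If $r\ge c$,** the inequality $(\sigma-c/2)^2\ge0$ and the bound $\|g\|\le c$ give
$$\delta\le\sigma\le\frac c4+\frac{\sigma^2}{c}\le\frac r4+\frac{\sigma^2}{c},\qquad\qquad\frac mc\,\mathbb E\|g\|^2\le cr=sr .$$

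- **If $r<c$,** then $m=c$, and $|M-m|=(\|X\|-c)_+\le\|X\|^2/(4c)$ because $(\|X\|-2c)^2\ge0$. Using $\mathbb E\|X\|^2\le r^2+\sigma^2$ and $\|g\|=\min(\|X\|,c)$,
$$\delta\le\frac{r^2+\sigma^2}{4c}\le\frac r4+\frac{\sigma^2}{c},\qquad\qquad\frac mc\,\mathbb E\|g\|^2\le\min(r^2+\sigma^2,c^2)\le sr+\nu^2 .\qquad∎$$
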